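# Sharp Limits of the Fréchet Second-Order Convexity Test for Differentiable Functions

Claude

*Autonomous unpublished manuscript*

**Abstract** A $C^1$ function on $\mathbb R^n$ is known to be convex if its Fréchet second-order subdifferential is positive semi-definite everywhere. We show that this test fails for everywhere differentiable functions in every dimension, and we find three exact thresholds within that class. On the line, the test remains valid when the derivative is allowed to be discontinuous on a set $S$ if and only if $S$ is scattered. For $n\ge2$, it is valid for functions whose distributional Hessian lies locally in the Lorentz space $L^{n,q}$ if and only if $q=1$, and for $W^{2,p}_{\rm loc}$ functions if and only if $p>n$. For differentiable differences of convex functions, it is valid if and only if $n=1$.

**Keywords** Convexity · Fréchet second-order subdifferential · Discontinuous derivative · Scattered set · Lorentz space · DC function

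**Mathematics Subject Classification (2020)** 49J52 · 49J53 · 26B25 · 26A24

## 1 Introduction

A $C^2$ function is convex exactly when its Hessians are positive semi-definite (PSD). For less smooth functions one can replace the Hessian by the Fréchet or the limiting second-order subdifferential [9]. We call the resulting conditions the *Fréchet test* and the *limiting test*, and we say that a test is *valid* on a class if every function of the class that passes it is convex.

Chieu, Chuong, Yao and Yen [3] showed that convex functions pass both tests. They proved that the Fréchet test is valid for $C^{1,1}$ functions and for $C^1$ functions of one variable [3, Theorems 4.2 and 4.4]. Chieu and Huy [4] extended this to $C^1$ functions of several variables, and Chieu and Trang [6] treated monotonicity of continuous mappings. Related criteria cover piecewise $C^2$ functions [7], lower-$C^2$ functions [5], approximately convex functions [11] and weakly convex functions [12]. An everywhere differentiable function in any of these classes is already $C^1$.

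The counterexamples known to us are nondifferentiable. The one in [3, Example 4.5] has concave corners, where the Fréchet subdifferential is empty and the Fréchet test asks nothing. Nonconvex Lipschitz functions passing the limiting test appear in [4, 13]. To our knowledge, the question whether differentiability alone is enough goes back to [4] and is taken up in [10].

We show that it is not enough for the Fréchet test, and we determine how far the two theorems of [3] extend among differentiable functions in three directions.

- **Discontinuities of the derivative.** For $n=1$, the sets on which one may give up continuity of the derivative are exactly the scattered sets (Theorem 4.4). In particular, countably many discontinuities can be too many.
- **Integrability of the Hessian.** For $n\ge2$, the class $C^{1,1}=W^{2,\infty}_{\rm loc}$ can be enlarged to $W^{2,p}_{\rm loc}$ exactly when $p>n$. In the Lorentz scale $L^{n,q}$, only $q=1$ works (Theorem 4.5).
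- **Differences of convex functions.** The test is valid for differentiable DC functions exactly when $n=1$ (Theorem 4.7). It fails in the plane although the gradient of such a function has locally bounded variation and is differentiable almost everywhere.

The positive halves follow quickly from the $C^1$ theorem, so our contribution is the counterexamples. They are suggested by the proof of [3, Theorem 4.4], which finds a forbidden normal by maximizing a linear functional on the graph of the derivative. We build gradients for which the relevant extrema are attained only on the closure of the graph, at points the Fréchet test does not inspect. Summing shrinking oscillations is a classical way to produce discontinuous derivatives [2], and differentiable functions with prescribed cluster sets of the gradient are constructed in [8]. The additional task here is to control the normal cone at every point of the graph.

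Section 2 fixes notation, and Section 3 proves the positive statements. Section 4 contains the constructions and the three thresholds. Section 5 concerns strong convexity, and Section 6 lists open questions.

## 2 Basic Definitions

We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for open balls, and $e_1,\dots,e_n$ for the standard basis. "Differentiable" means Fréchet differentiable at every point, unless a point is specified.

The *Fréchet normal cone* $\widehat N(P;\Omega)$ to a set $\Omega$ at $P\in\Omega$ consists of the vectors $\zeta$ such that $\langle\zeta,P'-P\rangle\le o(|P'-P|)$ for $P'\in\Omega$. The *Fréchet subdifferential* $\widehat\partial\varphi(x)$ consists of the vectors $y$ such that $\varphi(x')\ge\varphi(x)+\langle y,x'-x\rangle+o(|x'-x|)$. For differentiable $\varphi$ it equals $\{\nabla\varphi(x)\}$, so [3, Definition 2.4] takes the following form.

**Definition 2.1** The *Fréchet second-order subdifferential* of a differentiable function $\varphi:\mathbb R^n\to\mathbb R$ is
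$$\widehat\partial^2\varphi(x)(u)=\{z\mid (z,-u)\in\widehat N((x,\nabla\varphi(x));\operatorname{gph}\nabla\varphi)\}.$$
The function *passes the Fréchet test at $x$* if
$$\langle z,u\rangle\ge0\quad\text{for all }u\in\mathbb R^n,\ z\in\widehat\partial^2\varphi(x)(u).\tag{2.1}$$
It *passes the Fréchet test* if (2.1) holds at every $x$.

Put $\Gamma=\operatorname{cl}\operatorname{gph}\nabla\varphi$. Call $(h;v)\in\mathbb R^n\times\mathbb R^n$ a *tangent at $x$* if it is a limit of vectors $(P_k-(x,\nabla\varphi(x)))/t_k$ with $P_k\in\Gamma$ and $t_k\to0^+$. Using the graph instead of its closure gives the same tangents. Hence
$$\langle z,h\rangle\le\langle u,v\rangle\quad\text{for every }z\in\widehat\partial^2\varphi(x)(u)\text{ and every tangent }(h;v)\text{ at }x.\tag{2.2}$$

**Lemma 2.2** *Each of the following conditions implies (2.1) at $x$.*

(i) *Every vector $(0;v)$ is a tangent at $x$. In this case $\widehat\partial^2\varphi(x)(u)=\emptyset$ for $u\ne0$.*

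(ii) *All the vectors $\pm(e_j;Me_j)$ are tangents at $x$, for some symmetric PSD matrix $M$.*

(iii) *We have $n=2$, both vectors $(0,0;0,\pm1)$ are tangents at $x$, and for each $\sigma=\pm1$ some vector $\sigma(1,0;\lambda,\beta)$ with $\lambda\ge0$ is a tangent at $x$.*

*Proof* Apply (2.2). It gives $u=0$ in case (i) and $z=Mu$ in case (ii). In case (iii) it gives $u_2=0$ and then $\sigma z_1\le\sigma\lambda u_1$. If $u_1\neq0$, the choice $\sigma=-\operatorname{sign}u_1$ yields $z_1u_1\ge\lambda u_1^2\ge0$. □

**Definition 2.3** A set is *scattered* if each of its nonempty subsets has an isolated point. A function is *DC* if it is the difference of two finite convex functions on $\mathbb R^n$. For $n\ge2$ and $1\le q\le\infty$, the *Lorentz space* $L^{n,q}$ consists of the functions $f$ whose decreasing rearrangement $f^*$ satisfies
$$\|f\|_{n,q}:=\|s^{1/n}f^*(s)\|_{L^q(ds/s)}<\infty.$$

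The last quantity is equivalent to a complete norm. Also $L^{n,n}=L^n$, and $L^p_{\rm loc}\subset L^{n,1}_{\rm loc}$ for $p>n$.

## 3 Second-Order Sufficient Conditions

We first recall the $C^1$ theorem of Chieu and Huy, with a short proof of the local form that we need.

**Lemma 3.1** (see [4]) *If $\varphi$ is $C^1$ on an open convex set $U$ and satisfies (2.1) there, then $\varphi$ is convex on $U$.*

*Proof* Fix $a,b\in U$, and put $u=b-a$ and $h=\langle u,\nabla\varphi(\cdot)\rangle$. The definitions give $\widehat\partial h(x)\subset\widehat\partial^2\varphi(x)(u)$. By the approximate mean value theorem [1, Section 3.4], the continuous function $h$ has Fréchet subgradients $z_k$ at points of $U$ with $h(a)-h(b)\le\liminf_k\langle z_k,a-b\rangle$. The right side is nonpositive by (2.1). Thus $\nabla\varphi$ is monotone on $U$. □

**Proposition 3.2** *Let $\varphi:\mathbb R^n\to\mathbb R$ be differentiable and pass the Fréchet test. Then $\varphi$ is convex in each of the following cases:*

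(i) *the set of discontinuities of $\nabla\varphi$ is scattered;*

(ii) *$n\ge2$ and the distributional Hessian of $\varphi$ belongs to $L^{n,1}_{\rm loc}$;*

(iii) *$n=1$ and $\varphi$ is DC.*

*Proof* By Lemma 3.1 it suffices to show that $\varphi$ is $C^1$.

(i) Otherwise some ball $B(a,r)$ contains the discontinuity $a$ and no other. By Lemma 3.1, $\varphi$ is convex on every segment in this ball that misses $a$. On a segment through $a$, the derivative of the restriction is nondecreasing on each side of $a$. By the mean value theorem, its one-sided limits at $a$ equal its value there. So $\varphi$ is convex on the ball. A differentiable convex function is $C^1$, which contradicts the choice of $a$.

(ii) By Stein's theorem [15], a function whose weak gradient is in $L^{n,1}_{\rm loc}$ has a continuous representative. Apply this to the first distributional derivatives of $\varphi$.

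(iii) The derivative is a difference of monotone functions, so it has one-sided limits everywhere. As in (i), these limits equal its values. □

## 4 Limits of the Sufficient Conditions

### 4.1 Gradients with Countably Many Discontinuities

Call a nonempty countable set $D\subset\mathbb R^n$ *admissible* if either $n=1$ and $D$ has no isolated points, or $n\ge2$ and $D$ is a dense subset of an open set. In this subsection $D$ is admissible and $K=\operatorname{cl}D$. A function is *flat* if it is affine on every open ball disjoint from $K$. Sums and pointwise limits of flat functions are flat.

**Lemma 4.1** *Let $c\in D$, $r>0$, $|v|\le1$ and $0<\delta<1$. There is a flat $C^1$ function $\psi$ with compact support in $B(c,r)$ such that $\nabla\psi$ takes the value $v$ and $|\nabla\psi|\le|v|+\delta$. If $n\ge2$, it can be chosen smooth, with*
$$\|\nabla^2\psi\|_{n,q}\le C_{n,q}\,\delta^{1-1/q}\qquad(1<q\le\infty).\tag{4.1}$$

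*Proof* Let $n=1$. Choose disjoint compact intervals $I_1,I_2\subset B(c,r)$ whose interiors meet the perfect set $K$. Each compact set $K\cap I_j$ is uncountable, so it carries a nonatomic probability measure $\mu_j$. The function
$$\beta_j(x)=\sin\big(\pi\mu_j((-\infty,x])\big)$$
is continuous, nonnegative, not identically zero, supported in $I_j$, and locally constant off $K$. Multiply $\beta_1/\!\int\!\beta_1-\beta_2/\!\int\!\beta_2$ by a constant so that it equals $v$ at a point where its modulus is largest. The result has integral zero, and we take $\psi$ to be its compactly supported primitive.

For $n\ge2$ we use the standard logarithmic cutoff. Choose $s<r$ with $B(c,s)\subset K$. Fix a smooth $\theta$ with $0\le\theta'\le1$, $\theta=0$ on $(-\infty,0]$, and $\theta=1$ on $[2,\infty)$. Put
$$\psi(x)=\langle v,x-c\rangle\,\theta\Big(\delta\log\frac{s}{|x-c|}\Big),\qquad\psi(c)=0.$$
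Then $\nabla\psi=v$ near $c$, and $|\nabla\psi|\le|v|(1+\delta)$. The Hessian vanishes outside the annulus $s\exp(-2/\delta)\le|x-c|\le s$, and it is bounded there by $C\delta/|x-c|$. The function $1/|x-c|$ restricted to this annulus has $L^{n,q}$ norm at most $C_{n,q}\delta^{-1/q}$, which gives (4.1). □

**Lemma 4.2** *Let $N$ be an open ball centered at $a\in D$, and let $\gamma:N\to(0,1]$ be continuous. There is a flat differentiable function $g_a$, compactly supported in $N$ and $C^1$ off $a$, such that*
$$|g_a(x)|\le|x-a|^2,\qquad|\nabla g_a(x)|\le\gamma(x)\qquad(x\in N),$$
*and every $v$ with $|v|\le\gamma(a)$ is a cluster value of $\nabla g_a$ at $a$.*

*Proof* Take a dense sequence $(v_m)$ in $B(0,\gamma(a))$. Choose distinct points $c_m\in(D\cap N)\setminus\{a\}$ with $c_m\to a$ and $\gamma(c_m)>|v_m|$. Then choose $\delta_m\in(0,1)$ and pairwise disjoint balls $B(c_m,r_m)\subset N$ with $r_m\to0$, on which
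$$\gamma(x)\ge|v_m|+\delta_m\quad\text{and}\quad|x-a|^2\ge r_m.$$
Let $\psi_m$ be given by Lemma 4.1 for these data. Since $|\nabla\psi_m|\le1$, we have $|\psi_m|\le r_m$. The supports accumulate only at $a$, so $g_a=\sum_m\psi_m$ has the stated properties. In particular, $\nabla g_a(a)=0$. □

**Theorem 4.3** *Let $D$ be admissible, $f\in C^1(\mathbb R^n)$ and $0<\varepsilon\le1$. There is a flat differentiable function $g$ such that:*

(a) *$|g|\le\varepsilon$, $|\nabla g|\le\varepsilon$, and $g(x)=0$ when $\operatorname{dist}(x,K)\ge1$;*

(b) *the discontinuities of $\nabla g$ form a nonempty subset of $D$;*

(c) *$\varphi=f+g$ satisfies $\widehat\partial^2\varphi(x)(u)=\emptyset$ for all $x\in K$ and $u\ne0$;*

(d) *if $n\ge2$, the distributional Hessian of $g$ belongs to $L^{n,q}$ for every $q>1$.*

*Proof* We construct closed sets $\emptyset=F_0\subset F_1\subset\dots\subset D$ and functions $\varphi_k=f+G_1+\dots+G_k$. Write $d_k=\min\{1,\operatorname{dist}(\cdot,F_k)\}$, with $d_0=1$. For $k\ge1$ we require the following.

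1. $G_k$ is flat, differentiable, and $C^1$ off $F_k$, with $|G_k|\le\varepsilon2^{-k}$ and $|\nabla G_k|\le\varepsilon2^{-k}d_{k-1}$.
2. For each $a\in F_k\setminus F_{k-1}$ there is $\rho_a\in(0,2^{-k}]$ such that every point of $H_a:=\operatorname{cl}B(\nabla\varphi_k(a),\rho_a)$ is a cluster value of $\nabla\varphi_k$ at $a$.
3. For each $x\in K\setminus F_k$ there is $a\in F_k\setminus F_{k-1}$ with
$$|\nabla\varphi_k(x)-\nabla\varphi_k(a)|+k|x-a|\le\rho_a.\tag{4.2}$$

*Step 1: the induction.* Put $U=\mathbb R^n\setminus F_{k-1}$ and $d=d_{k-1}$. For $a\in D\cap U$ and $x\in U$ define
$$\rho_a=\varepsilon2^{-k-1}d(a),\qquad\gamma_a(x)=\rho_a-|\nabla\varphi_{k-1}(x)-\nabla\varphi_{k-1}(a)|-k|x-a|.$$
Since $\varphi_{k-1}$ is $C^1$ on $U$, the set $V_a=\{x\in U\mid\gamma_a(x)>0\}$ is an open neighborhood of $a$. On it we have
$$|x-a|<\rho_a\le d(a)/4,\qquad d(a)/2\le d(x)\le2d(a),\qquad\rho_a\le\varepsilon2^{-k}d(x).\tag{4.3}$$
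These sets cover $K\cap U$, because $\gamma_a(x)\to\varepsilon2^{-k-1}d(x)>0$ as $a\to x$ in $D$.

For integers $i,j\ge0$, cover the compact set
$$\{x\in K\mid 2^{-i-1}\le d(x)\le2^{-i},\ j\le|x|\le j+1\}$$
by finitely many sets $V_a$ that meet it. By (4.3), on these sets $d\le2^{2-i}$ and $|x|\ge j-1$. Thus the family of all selected sets is locally finite in $U$. Let $E$ be the set of selected points $a$. It has no accumulation point in $U$, so $F_k:=F_{k-1}\cup E$ is closed.

Choose pairwise disjoint balls $N_a\subset V_a$ centered at the points $a\in E$. Apply Lemma 4.2 to $N_a$ and $\gamma_a$, and put $G_k=\sum_{a\in E}g_a$. This sum is locally finite in $U$. By (4.3) we have $|G_k|\le d^2$, so $G_k$ is differentiable with zero gradient at the points of $F_{k-1}$. Properties 1 and 2 follow from (4.3) and Lemma 4.2. Note that $\nabla\varphi_k(a)=\nabla\varphi_{k-1}(a)$ for $a\in E$.

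To check property 3, let $x\in K\setminus F_k$. If $x\in N_a$, then $|\nabla G_k(x)|\le\gamma_a(x)$, which gives (4.2). If $x$ lies in no $N_a$, then $\nabla G_k(x)=0$, and (4.2) holds for any $a\in E$ with $x\in V_a$.

*Step 2: the limit.* Put $g=\sum_kG_k$ and $F=\bigcup_kF_k$. Both this series and the series of gradients converge uniformly. Hence $g$ is differentiable, $\nabla g=\sum_k\nabla G_k$, and $\nabla g$ is continuous off $F$. Assertion (a) holds, and
$$|\nabla\varphi-\nabla\varphi_k|\le d_k.\tag{4.4}$$
By (4.4) and property 2, for each $a\in F$ the ball $H_a$ is centered at $\nabla\varphi(a)$, and $\{a\}\times H_a\subset\Gamma$. This proves (b). By Lemma 2.2(i), it also proves (c) on $F$.

Now let $x\in K\setminus F$. For each $k$ take $a_k$ as in (4.2), and put $r_k=|x-a_k|$. Then $0<kr_k\le2^{-k}$ and $d_k(x)\le r_k$. For $|v|\le1$, the inequalities (4.2) and (4.4) give
$$\big(a_k,\ \nabla\varphi(x)+(k-1)r_kv\big)\in\{a_k\}\times H_{a_k}\subset\Gamma.$$
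Subtract $(x,\nabla\varphi(x))$, divide by $(k-1)r_k$, and let $k\to\infty$. This shows that $(0;v)$ is a tangent at $x$, and (c) follows.

*Step 3: the Hessian.* The function $g$ is the sum of countably many functions $\psi$ from Lemma 4.1, and $\sum|\psi|\le\varepsilon$. Each parameter $\delta$ could be taken as small as we wished. Reserving an infinite set of integers for each stage, we may assume that these parameters are distinct terms of the sequence $2^{-j}$. By (4.1), the series of Hessians then converges absolutely in $L^{n,q}$ for every $q>1$. Its sum is the distributional Hessian of $g$. □

Take $D$ bounded and $f=0$. Then $\varphi=g$ is Lipschitz, compactly supported and not identically zero, so it is nonconvex. It passes the Fréchet test on $K$ by (c), and off $K$ because it is locally affine there. This function settles the first two thresholds.

### 4.2 Differentiable Functions of One Variable

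**Theorem 4.4** *For $S\subset\mathbb R$ the following are equivalent:*

(i) *every differentiable $\varphi:\mathbb R\to\mathbb R$ that passes the Fréchet test, and whose derivative is continuous at each point outside $S$, is convex;*

(ii) *$S$ is scattered.*

*If $S$ is not scattered, then (i) fails for a compactly supported Lipschitz function.*

*Proof* Subsets of scattered sets are scattered, so (ii) implies (i) by Proposition 3.2(i). If $S$ is not scattered, it has a nonempty subset without isolated points. Intersect this subset with a bounded open interval that meets it, and take a countable dense subset $D$ of the intersection. Then $D$ is bounded and admissible, and Theorem 4.3 with $f=0$ gives the counterexample. □

### 4.3 Sobolev Functions

**Theorem 4.5** *Let $n\ge2$ and $1\le p,q\le\infty$. Among differentiable functions on $\mathbb R^n$, the Fréchet test is valid*

(i) *for those with distributional Hessian in $L^{n,q}_{\rm loc}$ if and only if $q=1$;*

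(ii) *for those in $W^{2,p}_{\rm loc}$ if and only if $p>n$.*

*A single compactly supported Lipschitz function, whose gradient has only countably many discontinuities, is a counterexample for all $q>1$ and all $p\le n$.*

*Proof* Validity for $q=1$ and for $p>n$ follows from Proposition 3.2(ii). For the converse, apply Theorem 4.3 with $f=0$ and $D=\mathbb Q^n\cap B(0,1)$. The Hessian has compact support and lies in $L^{n,q}$ for every $q>1$. Taking $q=n$ shows that it lies in $L^p$ for every $p\le n$. □

### 4.4 Differences of Convex Functions

**An obstruction.** The function in Theorem 4.5 cannot be DC. Suppose that a differentiable $\varphi=g-h$, with $g,h$ convex, passes the test. The mappings $\partial g$ and $\partial h$ are differentiable almost everywhere [14, Theorem 13.51], hence so is their selection $\nabla\varphi\in\partial g-\partial h$. As in the proof of [3, Theorem 4.2], the test makes the pointwise Hessian PSD almost everywhere. If also $\varphi\in W^{2,1}_{\rm loc}$, this is the distributional Hessian, and $\varphi$ is convex.

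A DC counterexample must therefore carry all its concavity in the singular part of the Hessian. We build one in the plane, with coordinates $(x,t)$.

Let $C\subset[0,1]$ be the middle-third Cantor set, let $c$ be the Cantor function, and put $A=1/\max_{[0,1]}|t-c(t)|\ge1$. Define
$$w(t)=A\int_0^t(s-c(s))\,ds\quad(0\le t\le1),\qquad w(t)=0\quad\text{otherwise}.$$
Since $c(1-s)=1-c(s)$, the function $w$ is $C^1$ and the range of $w'$ is $[-1,1]$. Also $w''=A$ on $[0,1]\setminus C$. The function $w$ is DC because $w'$ has bounded variation.

A *block* is a function
$$b(x,t)=\eta(x)^2\,\varepsilon\,w\Big(\frac{t-\alpha}{\varepsilon}\Big),$$
where $\varepsilon>0$ and the *factor* $\eta:\mathbb R\to[0,1]$ is smooth and 1-periodic. Put $J_b=[\alpha,\alpha+\varepsilon]$ and $C_b=\alpha+\varepsilon C$. The *endpoints* of $C_b$ are the countably many endpoints of the components of $\mathbb R\setminus C_b$.

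The next lemma shows that the singular concavity of a thin block can be moved onto a nearby horizontal line. Let $m_\tau$ denote length measure on the line $t=\tau$.

**Lemma 4.6** *Fix a factor $\eta$ and $\kappa>0$. For all sufficiently small $d>0$, every $\tau\in\mathbb R$ and every block $b$ with factor $\eta$ and $J_b\subset[\tau-d,\tau+d]$ satisfy the following.*

(i) *$|b|,\ |\partial_xb|,\ |\partial_x^2b|\le\kappa$.*

(ii) *$\nabla^2b\ge-\kappa\,e_1e_1^T$ on $\mathbb R\times(J_b\setminus C_b)$.*

(iii) *There is a continuous $h_b$ with $|h_b|\le\kappa$ such that the distributional Hessians of both $h_b$ and $h_b+b$ are at least*
$$-\kappa\,e_1e_1^T-(2A+2)\,\eta^2\,m_\tau\,e_2e_2^T.$$

*Proof* Write $b=\eta(x)^2v_0(t)$ and $I=[\tau-d,\tau+d]$. Assertion (i) follows from $|v_0|\le\varepsilon\le2d$. We have $v_0''=A\varepsilon^{-1}\mathbf 1_{J_b}-A\mu$, where $\mu$ is a probability measure on $C_b$.

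Let $\tilde\mu$ be the reflection of $\mu$ about $\tau$, and let $\delta_\tau$ be the unit mass at $\tau$. The measure
$$A(\mu+\tilde\mu)+d^{-1}\mathbf 1_I-(2A+2)\delta_\tau$$
has total mass zero and is symmetric about $\tau$. It is therefore the second derivative of a Lipschitz function $\theta$ supported in $I$. Put $h_b=\eta^2\theta$ and $L=2A+3$.

Each function $v\in\{v_0,\theta,\theta+v_0\}$ is supported in $I$ and satisfies $|v'|\le L$ almost everywhere and $|v|\le2Ld$. The Hessian form of $\eta^2v$ in the direction $(s_1,s_2)$ is
$$(\eta^2)''v\,s_1^2+4\eta\eta'v'\,s_1s_2+\eta^2v''\,s_2^2.$$
If $v''$ is replaced by $1/(2d)$, completing the square bounds this expression below by
$$-d\big(2L|(\eta^2)''|+8L^2\eta'^2\big)s_1^2,$$
which is at least $-\kappa s_1^2$ for small $d$.

This proves (ii), since $v_0''\ge1/(2d)$ on $J_b\setminus C_b$. It proves (iii) as well, since both $\theta''$ and $(\theta+v_0)''$ are at least $(2d)^{-1}\mathbf 1_I-(2A+2)\delta_\tau$. □

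**Theorem 4.7** *The Fréchet test is valid for differentiable DC functions on $\mathbb R^n$ if and only if $n=1$.*

*Proof* The case $n=1$ is Proposition 3.2(iii). A counterexample on $\mathbb R^2$ gives one on $\mathbb R^n$ by adding variables on which the function does not depend. Indeed, the additional components of $z$ in (2.1) must vanish, and the first two components of $z$ and $u$ satisfy the planar relation. So let $n=2$.

*Step 1: a tree of blocks.* We construct a tree in which every block has countably many children. Since the index tree is countable, we can fix in advance numbers $\kappa_b>0$ with $\sum_b\kappa_b\le1$. Each block also receives a tolerance $\nu_b>0$. Write $p_b$ for the sum of $x^2$, the block $b$, and all its ancestors.

The root, of generation $0$, is $b_0(x,t)=w(t)$, with $\nu_{b_0}=1$. Suppose that $b$ has been constructed in generation $k-1$, and put $\Lambda=\sup|\partial_x\partial_tp_b|<\infty$.

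A *row* of $b$ is a pair $(\tau,i)$, where $\tau$ is an endpoint of $C_b$ and $i\ge1$ is an integer. Give each row a height $a\in(0,\nu_b/4]$, so that the heights of all rows of $b$ have sum at most $\kappa_b$. For each row choose $\delta>0$ with $1/\delta\in\mathbb N$ and
$$2\delta(\Lambda+k+i+2)\le a,\tag{4.5}$$
and put $Z=\delta(C+\mathbb Z)$. The gaps of $Z$ have lengths $\ell_m=\delta3^{-m}$, $m\ge1$.

Choose a factor $\eta_m$ supported in the middle thirds of the gaps of length $\ell_m$, so that $\eta_m^2$ has maximum $a(1-2^{-m})$ in each such gap. Within a row these factors have disjoint supports, and therefore
$$\sum_m\eta_m^2\le a.\tag{4.6}$$

The block $b$ gets one child $b'$, with factor $\eta_m$, for each triple $(\tau,i,m)$. Set
$$\nu_{b'}=\ell_m/(3k)\le\nu_b/4.$$
Choose $d\le\min\{\kappa_{b'},\nu_{b'}\}$ so small that Lemma 4.6 applies with $\kappa=\min\{\kappa_{b'},\nu_{b'}\}$ and
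$$|\nabla p_b(x,t)-\nabla p_b(x,\tau)|\le\nu_{b'}\qquad(x\in\mathbb R,\ |t-\tau|\le d).\tag{4.7}$$
This is possible because $p_b-x^2$ is $C^1$ and periodic in $x$.

Enumerate the children, and choose their intervals successively, pairwise disjoint, with
$$J_{b'}\subset(J_b\setminus C_b)\cap[\tau-d,\tau+d],\qquad\operatorname{length}J_{b'}\le\operatorname{dist}(J_{b'},C_b)^2.\tag{4.8}$$
At each choice the finitely many earlier intervals miss $\tau$, while the open set $J_b\setminus C_b$ accumulates at $\tau$. So the choice can be made. Since $d\le\kappa_{b'}$, the intervals of the children accumulate only at points of $C_b$.

Define
$$\varphi(x,t)=x^2+\sum_bb(x,t).$$

*Step 2: $\varphi$ is differentiable and nonconvex.* Let $G_k$ be the sum of the blocks of generation $k\ge1$. Their intervals are pairwise disjoint. If $t\in J_b\setminus C_b$ for some $b$ of generation $k-1$, this sum is finite near $(x,t)$. For any other $t$, (4.8) gives $|G_k(x',t')|\le|t'-t|^2$. In both cases $G_k$ is differentiable at $(x,t)$, and its gradient can be computed termwise.

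A child $b'$ of $b$ satisfies $|\nabla b'|\le\nu_{b'}+a\le\nu_b/2$, and tolerances decrease by a factor of at least $4$ in each generation. Thus $\sum G_k$ and $\sum\nabla G_k$ converge uniformly. So $\varphi$ is differentiable, and
$$|\nabla\varphi-\nabla p_b|\le\nu_b\ \text{ on }\mathbb R\times J_b,\qquad\nabla\varphi=\nabla p_b\ \text{ on }\mathbb R\times C_b.\tag{4.9}$$
For the root this gives $\partial_t\varphi(x,0)=0$ and $\partial_t\varphi(x,1/3)=-A/6$. Hence $\varphi$ is nonconvex.

Lemma 4.6(i) and (ii) also give
$$1\le\partial_x^2p_b\le3\ \text{ on }\mathbb R^2,\qquad p_b\text{ is smooth with }\nabla^2p_b\ge0\ \text{ on }\mathbb R\times(J_b\setminus C_b).\tag{4.10}$$

*Step 3: $\varphi$ is DC.* Put
$$H=x^2+(A+1)\sum_{\text{all rows}}a\,|t-\tau|+\sum_{b\ne b_0}h_b.$$
Both series converge locally uniformly. The term belonging to a row has Hessian $(2A+2)\,a\,m_\tau\,e_2e_2^T$. By (4.6), it compensates the singular terms in Lemma 4.6(iii) for all blocks of that row at once. The term $x^2$ compensates the remaining errors, because $\sum\kappa_b\le1$.

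Thus the continuous functions $H$ and $\widetilde H=H+\sum_{b\ne b_0}b$ have PSD distributional Hessians, so they are convex. Consequently $\varphi=x^2+w(t)+\widetilde H-H$ is DC.

*Step 4: segments in $\Gamma$.* For every row $(\tau,i)$ of a block $b$, with its height $a$ and its set $Z$, we claim that
$$\big((\xi,\tau),\ \nabla p_b(\xi,\tau)+(0,s)\big)\in\Gamma\qquad(\xi\in Z,\ |s|\le a).\tag{4.11}$$
Let $b_m$ be the $m$th child in the row. Within distance $3\ell_m$ of $\xi$ there is a point $x_m$ with $\eta_m(x_m)^2=a(1-2^{-m})$. On $J_{b_m}$ the function $\partial_tb_m(x_m,\cdot)$ takes every value of modulus at most $a(1-2^{-m})$. The intervals $J_{b_m}$ converge to $\{\tau\}$, and $|\partial_xb_m|\le\nu_{b_m}\to0$. Applying (4.9) to $b_m$ and letting $m\to\infty$ proves (4.11).

*Step 5: the test.* Fix $(x,t)$. There are four cases.

**Case 1:** *$t$ lies in only finitely many intervals $J_b$ and in no set $C_b$.* Near $(x,t)$, either $\varphi=x^2$, or $\varphi=p_b$ for the last block $b$ with $t\in J_b$. The test holds by (4.10) and Lemma 2.2(ii).

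In the next two cases $t\in C_b$ for some $b$. Then $\nabla\varphi(\cdot,t)=\nabla p_b(\cdot,t)$ is smooth, so there are tangents $\pm(1,0;\lambda,\beta)$ with $\lambda\ge1$. For Lemma 2.2(iii), only the tangents $(0,0;0,\pm1)$ remain to be found.

**Case 2:** *$t$ is an endpoint of $C_b$.* Let $a_i,\delta_i,Z_i$ belong to the row $(t,i)$. Choose $\xi_i\in Z_i$ with $|\xi_i-x|\le\delta_i\le a_i/i$. Apply (4.11) with $\xi=\xi_i$ and $s=\pm a_i$, and divide the displacement from $((x,t),\nabla\varphi(x,t))$ by $a_i\to0$. The limits are $(0,0;0,\pm1)$.

**Case 3:** *$t\in C_b$ is not an endpoint.* Write $b=\eta^2\varepsilon w((t-\alpha)/\varepsilon)$. The ternary expansion of $(t-\alpha)/\varepsilon$ contains infinitely many digits $0$ and infinitely many digits $2$. Switching the $j$th digit gives a point $t_j=t\pm2\varepsilon3^{-j}\in C_b$ and changes the Cantor function by $\pm2^{-j}$. Both signs occur infinitely often. Since $p_b-b$ is smooth near $(x,t)$, (4.9) gives
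$$\nabla\varphi(x,t_j)-\nabla\varphi(x,t)=\big(0,\ \mp A\eta(x)^22^{-j}\big)+O(3^{-j}).$$
If $\eta(x)>0$, we obtain both tangents $(0,0;0,\pm1)$.

If $\eta(x)=0$, then $b\ne b_0$, and $\eta'(x)=0$ because $\eta\ge0$. Hence $\nabla b(x,\cdot)=0$ and $\partial_x\nabla b(x,t)=0$. The matrix $M=\nabla^2(p_b-b)(x,t)$ is PSD by (4.10) applied to the parent of $b$. Moving horizontally, and moving along the points $(x,t_j)$, gives the tangents $\pm(e_1;Me_1)$ and $\pm(e_2;Me_2)$. So Lemma 2.2(ii) applies.

**Case 4:** *$t$ lies in an interval of every generation.* Fix $\sigma=\pm1$ and $k\ge1$. Let $b'$ be the block of generation $k$ with $t\in J_{b'}$. Use the notation of Step 1 for its parent $b$ and its triple $(\tau,i,m)$, and put $\nu=\nu_{b'}$.

There is a point $\xi=x+\sigma r\in Z$ with
$$k\nu=\frac{\ell_m}{3}\le r\le\frac{2\delta}{a}\big(a-\eta_m(x)^2\big).\tag{4.12}$$
Indeed, if $\eta_m(x)>0$, take the appropriate end of the gap of $Z$ containing $x$, and use $a-\eta_m(x)^2\ge a2^{-m}$. If $\eta_m(x)=0$, take $\xi\in\delta\mathbb Z$ with $\delta\le r\le2\delta$.

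Put $y=\nabla\varphi(x,t)$. By (4.7), (4.9) and Lemma 4.6(i),
$$|t-\tau|\le\nu,\qquad|y_1-\partial_xp_b(x,\tau)|\le3\nu,\qquad|y_2-\partial_tp_b(x,\tau)|\le\eta_m(x)^2+2\nu.$$
For $|s|\le k$, the inequalities (4.5) and (4.12) now give
$$|y_2+sr-\partial_tp_b(\xi,\tau)|\le\eta_m(x)^2+(\Lambda+k+2)r\le a.$$
By (4.11), the point $\big((\xi,\tau),(\partial_xp_b(\xi,\tau),\,y_2+sr)\big)$ belongs to $\Gamma$. Since $\nu\le r/k$, its displacement from $((x,t),y)$ is
$$r\,\big(\sigma,\ O(1/k);\ \sigma\lambda_k+O(1/k),\ s\big),$$
where $1\le\lambda_k\le3$ by (4.10) and the implied constants are absolute.

Let $k\to\infty$, and note that $kr\le a\le4^{-k}$. Taking $s=\pm k$ and dividing by $kr$ gives the tangents $(0,0;0,\pm1)$. Taking $s=0$, dividing by $r$, and passing to a subsequence gives a tangent $\sigma(1,0;\lambda,0)$ with $\lambda\ge1$. Lemma 2.2(iii) applies.

Thus $\varphi$ passes the Fréchet test at every point. □

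### 4.5 Comparison with the Limiting Test

For a differentiable function, the graph of the limiting subdifferential is $\Gamma$. The limiting test therefore requires, in particular, that $\langle z,u\rangle\ge0$ for every Fréchet normal $(z,-u)$ at every point of $\Gamma$. It rejects the counterexamples of Theorems 4.4, 4.5 and 4.7.

For a compactly supported example, choose $v$ with $\sup\langle v,\nabla\varphi\rangle>0$. Maximize $\langle v,y+\varepsilon x\rangle$ over $(x,y)\in\Gamma$ with $x$ in a large closed ball. For small $\varepsilon>0$, the maximum occurs over the interior of the ball. Then $(\varepsilon v,v)$ is a Fréchet normal to $\Gamma$, and $\langle z,u\rangle=-\varepsilon|v|^2<0$. For the DC example, maximize $y_2+\varepsilon t$ over the part of $\Gamma$ where $|t|\le2$. The maximum exists by periodicity, and the same argument applies.

The gap between the two tests, observed in [3, Section 4.3] for functions with corners, thus persists for everywhere differentiable functions.

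## 5 Strong Convexity

By [3, Theorem 5.2], a $C^{1,1}$ function, or a $C^1$ function of one variable, is strongly convex with constant $\rho>0$ provided that
$$\langle z,u\rangle\ge2\rho|u|^2\quad\text{for all }x,u\in\mathbb R^n,\ z\in\widehat\partial^2\varphi(x)(u).\tag{5.1}$$
Once countably many discontinuities of the gradient are allowed, every $C^1$ function can be perturbed slightly so as to satisfy (5.1).

**Corollary 5.1** *Let $n\ge1$, $f\in C^1(\mathbb R^n)$ and $\varepsilon>0$, and let $D$ be a countable dense subset of $\mathbb R^n$. There is a differentiable function $\varphi$, with gradient continuous at every point outside $D$, such that $|\varphi-f|\le\varepsilon$, $|\nabla\varphi-\nabla f|\le\varepsilon$, and both $\varphi$ and $-\varphi$ satisfy (5.1) for every $\rho>0$.*

*Proof* We may assume $\varepsilon\le1$. Apply Theorem 4.3, where now $K=\mathbb R^n$. Every Fréchet normal $(z,-u)$ to $\operatorname{gph}\nabla\varphi$ has $u=0$. The same holds for $-\varphi$, by reflecting the graph. □

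## 6 Open Questions

1. For $n\ge2$, which sets of gradient discontinuities does the Fréchet test tolerate among differentiable functions? Scattered sets are tolerated by Proposition 3.2, and sets dense in a ball are not, by Theorem 4.3.
2. The gradient constructed in Theorem 4.7 has uncountably many discontinuities. Is the Fréchet test valid for differentiable DC functions whose gradient has only countably many?
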